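# Block Multipath Matching Pursuit Cannot Be Matched in Polynomial Time, Assuming the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block multipath matching pursuit (BMMP) searches an exponentially large tree, yet its known reconstruction condition is shared by a convex program. We prove, conditionally, that it also has guarantees that no polynomial-time algorithm shares. Fix an integer $t\ge2$, and consider matrices of norm at most one whose lower isometry bound of order $tK$ is at least $1/(30t)$. On these matrices, BMMP with $30tK+1$ branches reconstructs every block $K$-sparse signal from noiseless measurements. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm does so. The order $1/t$ is optimal. Under a separate, average-case hypothesis on planted sparse vectors, we also obtain a narrow separation in terms of the restricted isometry constant alone. In particular, $\delta_{2K}\le0.7445$ suffices for BMMP with $O(K)$ branches, but for no polynomial-time algorithm.

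**Keywords.** Block multipath matching pursuit (BMMP), Compressed sensing (CS), Restricted isometry property (RIP), Exponential Time Hypothesis (ETH)

## 1. Introduction

In block compressed sensing, a signal $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero blocks is to be found from

$$\mathbf y=\Phi\mathbf x,\qquad \Phi\in\mathbb R^{M\times N}. \tag{1}$$

Multipath matching pursuit [1] extends each candidate support in $L$ ways, so it may examine $L^K$ paths. Zhou and Zhang [2] introduced the block version, BMMP. Extending [3], they proved exact reconstruction when

$$\delta_{K+L}<\sqrt{L/(K+L)}. \tag{2}$$

However, convex minimization succeeds under exactly the same condition [4, 5]. So Eq.(2) gives no reason to pay for the tree. It is natural to ask whether a pruned search [1, 6, 7], or some other polynomial-time method, can inherit everything that the tree guarantees on well-conditioned matrices.

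We give two conditional negative answers. Both hold for every fixed block length and integer $t\ge2$, and both use $L=O(K)$ branches, independently of $N$.

- Assume the randomized ETH. Then BMMP cannot be matched in polynomial time on matrices of norm at most one with lower isometry bound $1/(30t)$ of order $tK$ (Theorem 2).
- Assume a planted sparse vector hypothesis. Then there is a $\delta$ such that $\delta_{tK}\le\delta$ suffices for BMMP, but for no polynomial-time algorithm (Theorem 3).

The classical NP-hardness theorem [8] makes no promise on the conditioning of $\Phi$. The results in [9, 10, 11, 12] concern certifying a matrix or a subspace. Lin, Mirrokni and Woodruff [13] prove a condition-number barrier for sparse least squares under the Small-Set Expansion Hypothesis. Their matrices have full column rank, so Eq.(1) is trivial for them. Planted near-null vectors are used for noisy regression lower bounds in [14, 15]. To our knowledge, no earlier work separates a multipath guarantee from polynomial time.

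Our worst-case construction combines three known ideas: subspace indicators as extremizers of the uncertainty principle [16], the grouping of variables in ETH reductions [17], and inverse theorems of additive combinatorics [18]. The main work is to force exactly one subspace to survive.

Section 2 fixes notation, and Section 3 recalls the algorithm. Section 4 gives the reconstruction conditions that we need. Sections 5 and 6 prove the two lower bounds. Section 7 evaluates the constants, and Section 8 concludes.

## 2. Notations

Blocks have a fixed length $d$, and $T$ is the block support of $\mathbf x$. We write $\Phi[S]$ and $\mathbf x[S]$ for restrictions to the blocks in $S$, and $\Phi'$ for the transpose. The projection onto the orthogonal complement of $\operatorname{span}\Phi[S]$ is $\mathbf P^\perp[S]$. Norms are Euclidean or spectral.

Let $\alpha_s$ and $\beta_s$ be the minimum and maximum of $\|\Phi\mathbf z\|^2$ over block $s$-sparse unit vectors. The block restricted isometry constant is $\delta_s=\max(1-\alpha_s,\beta_s-1)$. If $\alpha\le\alpha_s\le\beta_s\le\beta$, rescaling $\Phi$ gives $\delta_s\le(\beta-\alpha)/(\beta+\alpha)$.

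For an integer $t\ge2$, put

$$\theta=\sqrt{1-1/t},\qquad \lambda=1-\theta,\qquad \delta^*(t)=\frac{2-\lambda}{2+\lambda}. \tag{3}$$

Thus $t\lambda(2-\lambda)=1$ and $\delta^*(2)=0.74452\ldots$.

The block constants of $\Phi\otimes I_d$ equal the scalar constants of $\Phi$. It is therefore enough to prove lower bounds for $d=1$.

## 3. The algorithm

BMMP starts from the empty candidate. A candidate $S$ has residual $\mathbf r=\mathbf P^\perp[S]\mathbf y$. Its children are the sets $S\cup\{j\}$ for the $L$ blocks $j\notin S$ with largest $\|\Phi'[j]\mathbf r\|$. Ties are broken arbitrarily, and all blocks are taken if fewer than $L$ remain. After $K$ levels, the algorithm returns the least-squares solution with the smallest residual.

If $\alpha_{2K}>0$, the output is $\mathbf x$ whenever some candidate contains $T$.

## 4. Perfect reconstruction conditions of BMMP

The next theorem uses the correlation comparison of [1, 2, 3]. Part (b) adds an averaging argument in the spirit of [4].

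**Theorem 1** *Let $\alpha_{2K}>0$. BMMP reconstructs every block $K$-sparse signal from Eq.(1) if either*

*(a) $L\alpha_K>K\beta_L$, or*

*(b) $L>tK$ and $\dfrac{\alpha_{tK}}{\beta_{tK}}>\dfrac\lambda2\cdot\dfrac{L-1}{L-tK}$.*

Proof: We show that each candidate $S\subsetneq T$ has a child contained in $T$. Put $U=T\setminus S$. The residual is the image of a vector supported on $T$ that agrees with $\mathbf x$ on $U$. Hence $\|\mathbf r\|^2\ge\alpha_K\|\mathbf x[U]\|^2$.

Normalize $\|\mathbf r\|=1$, and let $c=\max_{i\in U}\|\Phi'[i]\mathbf r\|$. Then

$$1=\langle\mathbf x[U],\Phi'[U]\mathbf r\rangle\le c\sqrt K\,\|\mathbf x[U]\|. \tag{4}$$

Suppose no child lies in $T$. Then $L$ blocks outside $T$ have correlation at least $c$. So $\beta_L\ge Lc^2\ge L\alpha_K/K$, which contradicts (a).

For (b), choose in each of these blocks a unit vector $\mathbf e_j$ such that $\mathbf v_j=\mathbf P^\perp[S]\Phi[j]\mathbf e_j$ satisfies $\langle\mathbf v_j,\mathbf r\rangle\ge c$. Let $\bar{\mathbf v}$ be the mean of the $\mathbf v_j$, and let $\sigma^2$ be the mean of $\|\mathbf v_j-\bar{\mathbf v}\|^2$. Put $A=K\langle\bar{\mathbf v},\mathbf r\rangle^2$. By Eq.(4), $\|\mathbf x[U]\|^2\ge1/A$.

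A uniformly random set $J$ of $s$ of these blocks satisfies

$$\mathbb E\Big\|\sum_{j\in J}\mathbf v_j\Big\|^2=s^2\|\bar{\mathbf v}\|^2+s\,\frac{L-s}{L-1}\,\sigma^2 .$$

Write $\alpha=\alpha_{tK}$ and $\beta=\beta_{tK}(L-1)/(L-tK)$. Taking $s=tK$ gives $\sigma^2\le\beta-tK\|\bar{\mathbf v}\|^2$.

Now take $s=(t-1)K$. For every real $\gamma$, the vector $\mathbf r-\gamma\sum_J\mathbf v_j$ is the image of a block $tK$-sparse vector of squared norm at least $1/A+\gamma^2s$. Taking expectations,

$$1-\alpha/A-2\gamma s\sqrt{A/K}+\gamma^2s(\beta-\alpha-A)\ge0 .$$

Consequently $\alpha\le A\le\beta-\alpha$ and $(t-1)A^2\le(A-\alpha)(\beta-\alpha-A)$. This gives

$$\alpha(\beta-\alpha)\le\beta A-tA^2\le\beta^2/(4t).$$

Since $2\alpha\le\beta$, we obtain $2\alpha/\beta\le\lambda$, which contradicts (b). □

**Remark 1** *For every fixed $\delta<\delta^*(t)$, part (b) shows that $\delta_{tK}\le\delta$ is sufficient with $L=O(K)$.*

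## 5. Hardness for matrices of bounded norm

**Hypothesis 1** (randomized ETH) *For some $c>0$, no bounded-error randomized algorithm decides $n$-variable 3-SAT in time $O(2^{cn})$.*

We begin with three lemmas.

**Lemma 1** [19, 20] *Under Hypothesis 1, there is a constant $C_0$ such that no randomized $2^{o(n)}$-time algorithm solves all uniquely satisfiable 3-CNF formulas with $n$ variables and at most $C_0n$ clauses.*

Indeed, [20] shows that Unique 3-SAT requires exponential time. The sparsification lemma [19] writes a formula as a disjunction of $2^{\varepsilon n}$ sparse formulas on the same variables, so it creates no new solutions.

For a set $S$ in an $\mathbb F_2$-vector space, let $E(S)$ count the solutions of $u_1+u_2=u_3+u_4$ in $S$.

**Lemma 2** (Balog–Szemerédi–Gowers and Ruzsa; see [18, Chapters 2 and 5]) *For every $c>0$ there is $c'>0$ such that, if $S$ is nonempty and $E(S)\ge c|S|^3$, some $\mathbb F_2$-subspace $H$ satisfies $|S\cap H|\ge c'|S|$ and $|H|\le|S|/c'$.*

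From now on $q\ge4$ is a power of two and $\mathbb F=\mathbb F_q$. The following lemma is in the spirit of [21].

**Lemma 3** *Let $H$ be an $\mathbb F_2$-subspace of a finite $\mathbb F$-vector space. Suppose $|H\cap aH|\ge2^{-r}|H|$ for more than $\sqrt q$ nonzero scalars $a$. Then some $\mathbb F$-subspace $Y$ satisfies $|H+Y|\le2^{8r}|H\cap Y|$.*

Proof: Dimensions are over $\mathbb F_2$. Let $e(a)=\dim(H+aH)-\dim H$. Both $e(a+b)$ and $e(ab)$ are at most $e(a)+e(b)$, and $e(1/a)=e(a)$.

For any $\xi\in\mathbb F$, the map $(a,b)\mapsto a+\xi b$ is not injective on pairs of the given scalars. So $\xi=(a+a')/(b+b')$ for four such scalars, and $e(\xi)\le4r$.

Put $\operatorname{dist}(Y,Y')=\dim(Y+Y')-\dim(Y\cap Y')$. Let $\psi(Y)$ be the mean of $\operatorname{dist}(Y,aH)$ over $a\ne0$. Then

$$\psi(Y+Y')+\psi(Y\cap Y')\le\psi(Y)+\psi(Y').$$

Hence the sum $Y$ of all minimizers of $\psi$ is a minimizer. Since $\psi$ is invariant under nonzero scalars, $Y$ is an $\mathbb F$-subspace. Therefore $\operatorname{dist}(Y,H)=\psi(Y)\le\psi(H)\le8r$. □

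Our main result is the following.

**Theorem 2** *Fix integers $t\ge2$ and $d\ge1$, and consider rational instances of Eq.(1) with*

$$\|\Phi\|\le1,\qquad \alpha_{tK}\ge\frac1{30t}. \tag{5}$$

*BMMP with $L=30tK+1$ reconstructs every block $K$-sparse signal in this class. Under Hypothesis 1, no randomized polynomial-time algorithm, given $(\Phi,\mathbf y,K)$, does so with probability at least $2/3$ on every instance.*

Proof: The first statement follows from Theorem 1(a). For the second, take a formula as in Lemma 1, with $n$ large.

**Step 1: a labelling problem.** Let $\omega=\lfloor\frac14\sqrt{\log_2n}\rfloor$. Split the variables, and also the clauses, into groups of size $\omega$. If necessary, add variables forced to zero and repeat clauses. We may assume that each clause has three literal occurrences. Call the groups *nodes*. Their number is $m=\Theta(n/\sqrt{\log n})$.

Variable nodes have colour $0$. The colour of a clause node lists, for each of its $3\omega$ literal occurrences, the sign and the position of the variable within its group.

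Next define *labels*.

- The labels of colour $0$ are the strings in $\{0,1\}^\omega$.
- The labels of a clause colour are the tuples of $3\omega$ such strings that satisfy the $\omega$ clauses when occurrence $j$ is read from string $j$.

There are at most $2^\omega+(2\omega)^{3\omega}2^{3\omega^2}\le\sqrt n$ labels. Add dummy labels of a new colour until there are exactly $m$. Let $I$ be the set of all nodes and labels, so $|I|=2m$.

For $j\le3\omega$, define $\pi_j:I\to I$ as follows. It sends a clause node to the variable node containing its $j$-th occurrence. It sends a clause label to its $j$-th string. It fixes everything else.

A *solution* is a colour-preserving map $h$ from $I$ to the labels that fixes every label and commutes with all $\pi_j$. Solutions correspond bijectively to satisfying assignments. So there is exactly one, which we call $h$.

For each label $a$, let $\nu(a)$ be the number of nodes that $h$ sends to $a$. There are at most $(m+1)^{\sqrt n}=2^{o(n)}$ possibilities for $\nu$, and the reduction tries all of them. We analyze the correct one.

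Give each node the standard basis vector of its colour as its *weight*. Give each label $a$ the weight $-\nu(a)$ times the basis vector of its colour. A subset of $I$ is *balanced* if its weights sum to zero over the integers. The fibres of $h$ are balanced, and we have the following converse.

> (∗) Suppose a partition of $I$ has exactly $m$ classes, all balanced, and each $\pi_j$ maps classes into classes. Then its classes are the fibres of $h$.

Indeed, every class contains a label, hence exactly one. Balance forces all its nodes to have that label's colour. Sending each element to the label in its class is then a solution.

**Step 2: subspaces and tests.** The constant $q$ will be chosen later and depends only on $t$. Let $V=(\mathbb F^I)^3$ and $R=q^{3m}$, so $|V|=R^2$. For $u=(u_1,u_2,u_3)$ and $w=(w_1,w_2,w_3)$, put $\langle u,w\rangle=\sum_iu_i\cdot w_i$. With $\chi(a)=(-1)^{\operatorname{Tr}a}$, the transform

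$$\hat f(w)=R^{-1}\sum_u\chi(\langle u,w\rangle)f(u)$$

is orthogonal.

Let $X\subset V$ consist of the triples of functions constant on the fibres of $h$. Then $|X|=|X^\perp|=R$ and $\widehat{\mathbf 1_X}=\mathbf 1_{X^\perp}$.

Call $u$ *admissible* if every level set of $u_1$ is balanced. Every point of $X$ is admissible. Say that $(u,w)$ *passes* if each $w_i$ is orthogonal to all of

$$u_1,\quad u_2,\quad u_3,\quad \mathbf 1,\quad u_1u_2,\quad u_1\circ\pi_j\ \ (j\le3\omega). \tag{6}$$

Here $u_1u_2$ is the pointwise product. Every pair in $X\times X^\perp$ passes.

**Step 3: other sets contain few passing pairs.** Fix $\tau\ge1$ and $\eta>0$. We claim the following for all $q\ge q_0(\tau,\eta)$.

> (∗∗) If $S\subset V\setminus X$ consists of admissible points, $S'\subset V$, and $|S|,|S'|\le\tau R$, then at most $\eta R^2$ pairs in $S\times S'$ pass.

Suppose not. Below, $c_1,c_2,\ldots$ are positive constants depending only on $\tau$ and $\eta$.

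A passing pair has $\langle u,w\rangle=0$. So, for $S_0\subset S$, the number of passing pairs in $S_0\times S'$ is at most

$$\frac{\tau^2R^2}{q}+\frac Rq\sum_{a\ne0}\sum_{w\in S'}\widehat{\mathbf 1_{aS_0}}(w).$$

By the Hölder and Cauchy–Schwarz inequalities, respectively, the second term is at most each of

$$\tau^{3/4}R^2\Big(\frac{E(S_0)}{R^3}\Big)^{1/4},\qquad \tau^{1/2}R^{3/2}\Big(\frac1q\sum_{a\ne0}|S_0\cap aS_0|\Big)^{1/2}. \tag{7}$$

By the first bound, for small $c_1$ and large $q$, a set with $E(S_0)\le c_1R^3$ contributes at most $\eta R^2/2$ pairs. While the remaining part of $S$ has larger energy, use Lemma 2 to remove at least $c_2R$ points lying in a subspace of size at most $R/c_2$. This happens at most $\tau/c_2$ times. So one removed piece, lying in a subspace $H$ with $c_2R\le|H|\le R/c_2$, contributes at least $c_3R^2$ pairs.

The second bound in Eq.(7) now shows that $|H\cap aH|\ge c_4|H|$ for at least $c_4q$ nonzero scalars. For large $q$, Lemma 3 gives an $\mathbb F$-subspace $Y$ such that boundedly many cosets of $Y$ cover $H$. Moreover $|Y|/R$ lies between two positive constants. This ratio is a power of $q$, so $|Y|=R$ for large $q$.

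Some coset $u_0+Y$ contributes at least $c_5R^2$ of the passing pairs. Each $w\notin Y^\perp$ is orthogonal to only $R/q$ points of this coset. If $u_0\notin Y$, only $R/q$ points of $Y^\perp$ are orthogonal to any point of it. Thus, for large $q$, we have $u_0\in Y$, and

$$(S\cap Y)\times Y^\perp\ \text{contains at least }c_5R^2/2\text{ passing pairs.} \tag{8}$$

Each test in Eq.(6) is a polynomial of degree at most three on $Y\times Y^\perp$. By the Schwartz–Zippel lemma, every test vanishes identically once $c_5/2>3/q$.

Let $U\subset\mathbb F^I$ be spanned by all components of points of $Y$, and define $U^*$ in the same way from $Y^\perp$. Each has dimension at least $m$, and the tests make them orthogonal. Hence $\dim U=m$, $Y=U^3$ and $U^*=U^\perp$.

The remaining tests say that $U$ contains $\mathbf 1$ and is closed under products and composition with each $\pi_j$. A unital subalgebra of $\mathbb F^I$ consists of all functions constant on the classes of a partition. Here the partition has $m$ classes, and each $\pi_j$ maps classes into classes.

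Suppose a class $P$ is unbalanced, and fix $u_1$ outside $P$. At most one value on $P$ makes $u$ admissible, because moving $P$ out of a balanced level set leaves an unbalanced one. So at most a fraction $1/q$ of $Y$ is admissible, contrary to Eq.(8).

All classes are therefore balanced, and (∗) gives $Y=X$. This also contradicts Eq.(8), since $S\cap X=\emptyset$. Claim (∗∗) follows.

**Step 4: an uncertainty principle.** Let $\Gamma$ be the following family of permutations of $V$. First add to $u_3$ an arbitrary $\mathbb F$-linear combination of $\mathbf 1$, $u_1u_2$ and the $u_1\circ\pi_j$. Then mix the three components by an element of $GL_3(\mathbb F)$. Every member of $\Gamma$ preserves $X$.

Let $\mathcal K$ be the space of real functions on $V$ that are supported on admissible points and invariant under $\Gamma$. It can be computed without knowing $h$, and it contains $\mathbf 1_X$.

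Fix $\tau_0\ge1$ and $\varepsilon>0$. We claim that, for large $q$, every $f\in\mathcal K$ orthogonal to $\mathbf 1_X$ satisfies

$$\|f_S\|^2+\|\hat f_{S'}\|^2\le(1+\varepsilon)\|f\|^2\qquad\text{whenever }|S|,|S'|\le\tau_0R. \tag{9}$$

Define $C(w,u)=R^{-1}\mathbb E_{\gamma}\chi(\langle\gamma u,w\rangle)$, where the parameters of $\gamma\in\Gamma$ are uniform. This is an average of orthogonal matrices, so $\|C\|\le1$. For $f\in\mathcal K$ we have $Cf=\hat f$ and $C'\hat f=f$. On passing pairs, $C(w,u)=1/R$.

Consider a pair that fails. After the first stage of $\gamma$, the $3\times3$ matrix $(w_i\cdot u_j)$ is a nonzero affine function of the coefficients. It thus vanishes with probability at most $1/q$. When it is nonzero, the character sums to zero over all $3\times3$ mixing matrices, of which at most a fraction $1/(q-1)$ are singular. Hence

$$R\,|C(w,u)|\le\frac1q+\frac1{q-2}\le\frac3q .$$

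Discard the inadmissible points of $S$, and enlarge $S$ and $S'$ to contain $X$ and $X^\perp$. Put $\tau=\tau_0+1$. By (∗∗), the squared entries of $C$ on $(S'\times S)\setminus(X^\perp\times X)$ sum to at most

$$\eta+\tau/q+9\tau^2/q^2 .$$

The middle term counts passing pairs with $u\in X$ and $w\notin X^\perp$. Choose $\eta$, then $q$, so that this sum is at most $\varepsilon^2$.

The entries on $X^\perp\times X$ contribute nothing to $Cf_S$, since $f\perp\mathbf 1_X$. Therefore

$$|\langle\hat f_{S'},Cf_S\rangle|\le\varepsilon\|f_S\|\,\|\hat f_{S'}\|.$$

The matrix $\Pi=\begin{pmatrix}I&C'\\C&I\end{pmatrix}$ is positive semidefinite, and $v=(f,\hat f)$ is an eigenvector with eigenvalue $2$. With $v_0=(f_S,\hat f_{S'})$, we get

$$2\|v_0\|^4/\|v\|^2\le\langle v_0,\Pi v_0\rangle\le(1+\varepsilon)\|v_0\|^2 .$$

This proves Eq.(9). We now fix $\varepsilon=1/50$ and $\tau_0=1026t+1$, and hence $q$.

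**Step 5: the matrix.** Choose a power of two $p$ with $1/3\le tp\le2/3$. Identify $V$ additively with the field of $R^2$ elements, and fix an additive subgroup $V_0$ of density $p/R$. For $(a,b)\in V^2$, put

$$(\mathcal Hf)(a,b)=\sum_uf(u)\big(\mathbf 1[au+b\in V_0]-p/R\big).$$

For uniform $(a,b)$, the points $au+b$ are uniform and pairwise independent. Thus $\|\mathcal Hf\|^2\le pR^3\|f\|^2$.

Put $G=pR^3/1024$. Let $\mathcal Ef$ be the vector with three parts: $\mathcal Hf$, then $G$ copies of $32f$, then $G$ copies of $32\hat f$. Its length is $N=R^4+2GR^2$, and

$$\|\mathcal Ef\|^2\le3pR^3\|f\|^2 .$$

Let $\Phi$ be the orthogonal projection onto $(\mathcal E\mathcal K)^\perp$. Define

$$\mathbf m=(p\mathbf 1,0,0),\qquad \mathbf y=\Phi\mathbf m,\qquad K=pR^4+2GR=1026\,GR .$$

The vector $\mathbf x=\mathbf m+\mathcal E\mathbf 1_X$ satisfies $\Phi\mathbf x=\mathbf y$. Its first part consists of nonnegative integers with mean $p$, so it has at most $pR^4$ nonzero entries. Hence $\mathbf x$ is $K$-sparse.

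It remains to verify Eq.(5). Since $\Phi$ is a projection, it suffices to show that each $\mathcal Ef$, $f\in\mathcal K$, has at least a fraction $1/(30t)$ of its squared norm outside any set $Z$ of $tK$ coordinates.

Write $f=f_0+f_1$, with $f_0$ a multiple of $\mathbf 1_X$ and $f_1\perp\mathbf 1_X$. Let $pR^3A^2$ be the squared norm of the first part of $\mathcal Ef$ outside $Z$. Let $pR^3B^2$ be the same quantity for the other two parts together.

Every entry of $\mathcal H\mathbf 1_X$ has modulus at least $p$, and $p(1-tK/R^4)\ge0.22/t$. The triangle inequality gives

$$A\ge\sqrt{0.22/t}\,\|f_0\|-\|f_1\|.$$

To bound $B$, add all copies of $X$ and $X^\perp$ to $Z$, which removes $f_0$. The enlarged set has at most $\tau_0RG$ coordinates in each of the two parts. In each part it captures no more than all copies of the $\tau_0R$ largest entries would. So Eq.(9) gives $B^2\ge(1-\varepsilon)\|f_1\|^2$.

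Combining these estimates and using $t\ge2$,

$$3\|f\|^2\le3\Big(\frac{2t}{0.22}+1\Big)\big(A^2+\|f_1\|^2\big)\le30t\,(A^2+B^2).$$

This proves Eq.(5).

The instance is computed by rational linear algebra in time $R^{O(1)}=2^{O(n/\sqrt{\log n})}$. The signal $\mathbf x$ reveals $X$, hence $h$ and the satisfying assignment. Run a supposed polynomial-time decoder, with its time limit, for every choice of $\nu$, and check the resulting assignments. This contradicts Lemma 1. □

**Remark 2** *The order $1/t$ in Eq.(5) is optimal. If $\|\Phi\|\le1$ and $\alpha_{tK}\ge1/(2t)$, rescaling gives $\delta_{tK}<\theta$, and convex minimization succeeds [5]. Also, under Eq.(5), Theorem 1(a) reconstructs all signals of sparsity $\lfloor tK/2\rfloor$ with $O(t^2K)$ branches. So the advantage in sparsity can be any constant factor.*

**Remark 3** *The separation persists with $M=O(K\log N)=o(N)$ rows. Multiply $\Phi$ and $\mathbf y$ by a scaled random sign matrix, and take $L=100tK$. By the subspace embedding bound of [22], with high probability $\alpha_{tK}\ge1/(60t)$ and $\beta_L\le3/2$. Theorem 1(a) still applies.*

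## 6. Hardness under the block-RIP alone

Theorem 2 uses an upper isometry bound of larger order than the lower one. We now ask whether a single constant $\delta_{tK}$ can give a separation. For this we need an average-case assumption.

Fix rational $\rho,p,\varphi\in(0,1)$. Let $K_0\to\infty$ through values for which the following sizes are integers. Split the $N$ coordinates into $J_0$ and $J_1$, of sizes $K_0/\rho$ and $\varphi K_0/p$. Choose uniformly random subsets $T_0\subset J_0$ and $T_1\subset J_1$, of sizes $K_0$ and $\varphi K_0$.

Let $\mathbf x$ be supported on $T=T_0\cup T_1$, with independent entries uniform on $[1-\rho,1+\rho]$. Put $\mathbf m=\mathbb E\mathbf x$. Let $\Delta$ be diagonal, proportional to the standard deviations of the entries, and equal to $1$ on $J_0$. Let $W$ be spanned by $\mathbf h=\Delta^{-1}(\mathbf x-\mathbf m)$ and $K_0$ independent standard Gaussian vectors. In this section, algorithms receive real inputs.

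**Hypothesis 2** *For any such fixed parameters, no polynomial-time algorithm, given the projection $\mathbf P_W$, finds $\mathbf x$ with probability at least $1/2$ for all large $K_0$.*

This is a two-density version of the planted sparse vector problem, with dimension and sparsity proportional to $N$. Low-degree lower bounds support hardness in this range for closely related models [23]. The amplitudes are continuous because discrete ones admit lattice attacks [24]. We do not derive Hypothesis 2 from these results or from Hypothesis 1.

We first isolate a deterministic inequality. In the next lemma, sums, squared norms and cardinalities are divided by $K_0$. Write $\mathbf v=(z,w)$ for the parts on $J_0$ and $J_1$. Put $k=1+\varphi$, $g=\mathbf 1_{T_1}-p$ and $\zeta=\sum_{T_0}z$. For $0<c<1$ and $b=2-c^2$, define

$$Q(\mathbf v)=\|z\|^2-\zeta^2+b\|w-\zeta g\|^2+\frac{\big(\sum z+c\sum w\big)^2}{tk}. \tag{10}$$

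**Lemma 4** *For each integer $t\ge2$ there are rational $p,\varphi,c\in(0,1)$ and positive $\alpha,\beta$, independent of $\rho$, such that $\alpha/\beta>\lambda/2$ and*

$$\alpha\|\mathbf v\|^2\le Q(\mathbf v)\le\beta\|\mathbf v\|^2\qquad\text{whenever }|\operatorname{supp}\mathbf v|\le tk .$$

Proof: Write $\Sigma=\sum z+c\sum w$.

For the upper bound, put $e=b/c$ and $s=\varphi(1-p)$. Both $\|g\|^2$ and the sums of the positive and negative parts of $g$ equal $s$. For small $\varphi$, define

$$\eta=\frac{e^2s^2}{(tk-\varphi/p)\,\big(1-(b+e^2)s\big)},\qquad \beta=1+\frac1{1-\eta}. \tag{11}$$

With $\ell=\Sigma/(tk)$, the last term of Eq.(10) is $2\ell\Sigma-tk\ell^2$. From $-tk\ell^2$, charge $-(1-\eta)\ell^2$ to each coordinate of the support. What remains is at most $-tk\eta\ell^2$.

In $Q-\beta\|\mathbf v\|^2$, a support coordinate in $J_0$ now contributes

$$-\big(z_i-(1-\eta)\ell\big)^2/(1-\eta)\le0 .$$

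Since $\beta-b\ge c^2$, a support coordinate in $J_1$ contributes at most

$$(\ell-e\zeta g_i)^2-(1-\eta)\ell^2\le\eta\ell^2+2e(-\ell\zeta g_i)_++e^2\zeta^2g_i^2 .$$

Sum the last bound over all of $J_1$, and add the remaining terms $-\zeta^2+bs\zeta^2$. This gives

$$Q-\beta\|\mathbf v\|^2\le-\eta(tk-\varphi/p)\ell^2+2es|\ell\zeta|-\big(1-(b+e^2)s\big)\zeta^2\le0,$$

by the choice of $\eta$. For fixed $p$ and $c$, we have $\beta=2+O(\varphi^2)$.

For the lower bound, take $0<\alpha\le1/2$ and put $\mu=\alpha^2/(1-\alpha)$. The case $\zeta=0$ is immediate, so scale to $\zeta=1$. Use

$$\Sigma^2/(tk)\ge2\alpha\Sigma-tk\alpha^2,$$

and add the nonpositive term $\mu(|\operatorname{supp}\mathbf v|-tk)$. The constant terms in the resulting bound for $Q-\alpha\|\mathbf v\|^2$ are $-1-tk(\alpha^2+\mu)$.

Each support coordinate in $J_0$ contributes $(1-\alpha)z_i^2+2\alpha z_i+\mu\ge0$. If the support meets $T_0$ in size $\xi\le1$, those coordinates contribute at least

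$$(1-\alpha)/\xi+2\alpha+\mu\xi\ge1+\alpha+\mu,$$

because $\mu\le1-\alpha$.

A coordinate in $J_1$ is either zero or can be minimized over. It thus contributes at least

$$F(g_i)=\min\{bg_i^2,\,F_1(g_i)\},\qquad F_1(a)=\mu+\alpha c^2-\frac{\alpha b(a-c)^2}{b-\alpha}.$$

Summing, the lower bound holds provided that

$$\frac{k\alpha}{1-\alpha}\big(1-t\alpha(2-\alpha)\big)+\varphi\Lambda\ge0,\qquad \Lambda=\frac{1-p}pF(-p)+F(1-p)-\frac\alpha{1-\alpha}. \tag{12}$$

At $\alpha=\lambda$ the first term vanishes. Choose a rational $\gamma$ with $t\theta<\gamma<t(1+\theta)/2=1/(2\lambda)$, and let $c=1-\gamma p$. As $p\to0$,

$$F_1(-p)=\frac{2\lambda(\gamma/t-\theta)}{\theta^2}\,p+O(p^2),\qquad F_1(1-p)=\frac\lambda{1-\lambda}-2\lambda\gamma p+O(p^2).$$

For small $p$ this gives $F(-p)=bp^2$, $F(1-p)=F_1(1-p)$, and

$$\Lambda=(1-2\lambda\gamma)p+O(p^2)>0 .$$

Fix such a $p$. For some $c'>0$ and all small $\varphi$, Eq.(12) then holds with $\alpha=\lambda+c'\varphi$. Since $\beta=2+O(\varphi^2)$, a small $\varphi$ gives $\alpha/\beta>\lambda/2$. □

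**Theorem 3** *For each integer $t\ge2$ there is $\delta<\delta^*(t)$ such that, for every fixed block length and the class of matrices with $\delta_{tK}\le\delta$:*

*(a) BMMP with $L=O(K)$ reconstructs every block $K$-sparse signal from Eq.(1);*

*(b) under Hypothesis 2, no polynomial-time algorithm does so with probability at least $2/3$ on every instance.*

*For $t=2$, one may take $\delta=0.7445$.*

Proof: Take the constants of Lemma 4, and any $\delta$ strictly between $(\beta-\alpha)/(\beta+\alpha)$ and $\delta^*(t)$. Part (a) follows from Remark 1.

For (b), we return to ordinary sums and norms. Let $K=kK_0$, and define

$$B(z,w)=\Big(z,\ \sqrt b\,w,\ \frac{\sum z+c\sum w}{\sqrt{tK}}\Big),\qquad \Phi=B\big(I-\Delta\mathbf P_W\Delta^{-1}\big),\qquad \mathbf y=\Phi\mathbf m .$$

These are computable from $\mathbf P_W$. Since $\mathbf h\in W$, we have $\Phi\mathbf x=\mathbf y$.

We estimate the isometry bounds for small fixed $\rho$. All estimates hold with probability tending to one, with implied constants independent of $\rho$. Note that $\Delta=\Theta(\rho^{-1/2})$ on $J_1$.

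The space $W_0=W\cap\mathbf h^\perp$ is spanned by a Gaussian matrix projected off $\mathbf h$. The projection changes this matrix by $O(\sqrt{K_0})$ in norm. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ Gaussian matrix lie within $\sqrt{n_1}\pm(\sqrt{n_2}+r)$, except with probability $2e^{-r^2/2}$ [25].

Apply this to the whole matrix, to its rows in $J_1$, to the normalized sum of its rows in $J_0$, and, by a union bound, to every set $Z$ of $tK$ rows. Every unit vector $\mathbf u\in W_0$ then satisfies

$$\|\mathbf u_{J_1}\|=O(\sqrt\rho),\qquad \Big|\sum_{J_0}u_i\Big|=O(\sqrt{K_0}),\qquad \|\mathbf u_Z\|=O(\epsilon),$$

where $\epsilon=\sqrt{\rho\log(1/\rho)}$. The first two bounds give $\|B\Delta\mathbf u\|=O(1)$. Together with the third, they give

$$\|B\Delta\mathbf P_{W_0}\Delta^{-1}\mathbf v\|=O(\epsilon)$$

for every $tK$-sparse unit vector $\mathbf v=(z,w)$.

For the remaining direction of $W$, we have

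$$\|\mathbf h\|^2=(1+O(\rho))K_0,\qquad \langle\mathbf h,\Delta^{-1}\mathbf v\rangle=\sum_{T_0}z_i+O(\rho\sqrt{K_0}).$$

Also $\|B(\mathbf x-\mathbf 1_T)\|=O(\rho\sqrt{K_0})$ and $\|B(\mathbf 1_T-\mathbf m)\|=O(\sqrt{K_0})$. So, with $\zeta=K_0^{-1}\sum_{T_0}z_i$,

$$\big\|\Phi\mathbf v-B\big(\mathbf v-\zeta(\mathbf 1_T-\mathbf m)\big)\big\|=O(\epsilon).$$

The vector $\mathbf 1_T-\mathbf m$ sums to zero on each of $J_0$ and $J_1$. Expanding the square therefore gives

$$\|\Phi\mathbf v\|^2=K_0Q(\mathbf v)+O(\epsilon).$$

By Lemma 4, $\alpha_{tK}\ge\alpha-O(\epsilon)$ and $\beta_{tK}\le\beta+O(\epsilon)$. For small $\rho$, rescaling gives $\delta_{tK}\le\delta$. A polynomial-time decoder would now find $\mathbf x$, contrary to Hypothesis 2. The value for $t=2$ is checked in the next section. □

## 7. Numerical values

For $t=2$, take

$$p=0.064,\qquad \varphi=0.016,\qquad c=0.88,\qquad \alpha=0.29297 .$$

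Direct substitution in Eqs.(11) and (12) gives the following values.

| Quantity | Value |
|---|---|
| $F_1(-p)$ | $0.005184$ |
| $F(-p)=bp^2$ | $0.005020$ |
| $F(1-p)$ | $0.347066$ |
| $\Lambda$ | $0.006117$ |
| $\eta$ | $0.0002563$ |

The first term of Eq.(12) exceeds $-9.2\times10^{-5}$, and the second exceeds $9.7\times10^{-5}$. So Eq.(12) holds. Also $\beta<2.00026$, whence

$$\frac{\beta-\alpha}{\beta+\alpha}<0.744492<0.7445<\delta^*(2).$$

At $\delta_{2K}\le0.7445$, Theorem 1(b) applies with $L=22000K$. These constants have not been optimized.

## 8. Conclusion

Under the randomized ETH, BMMP with $O(K)$ branches has a uniform noiseless guarantee that no polynomial-time algorithm has. In particular, no polynomial-time pruning or ranking rule preserves it. Under the additional average-case Hypothesis 2, a guarantee stated only in terms of $\delta_{tK}$ has the same property, although the interval of constants that we obtain is very short.

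Three questions remain open here: whether Theorem 3 follows from ETH, what the exact polynomial-time threshold for $\delta_{tK}$ is, and whether a uniform separation exists with $o(K)$ branches.
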